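\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\large Global Stability of the High-Yield Continuous Crystallizer \\ up to the Randolph--Larson Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the population balance model of a well-mixed continuous crystallizer with size-independent growth, unclassified withdrawal, and constant suspension density. It has been known since the 1960s that its steady state is linearly stable when the nucleation rate $B$ and the growth rate $G$ satisfy $d\ln B/d\ln G<21$. We prove that the steady state is \emph{globally} asymptotically stable for every positive $C^2$ nucleation law with $0\le d\ln B/d\ln G\le 21$ at all growth rates. For power laws $B\propto G^i$, $i\ge0$, this gives a complete alternative: all solutions converge if $i\le 21$, whereas for $i>21$ every solution whose initial moments lie off one curve approaches a nonconstant periodic orbit. Under the same bound on the kinetics, we also show for the model with finite yield that a bounded feed which regulates the third moment, and keeps the liquid supersaturated, makes the whole size distribution converge.
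\end{abstract}

\section{Introduction}

A continuous crystallizer may oscillate although its feed is constant. A burst of nuclei creates crystal surface, this surface consumes the supersaturation, and nucleation pauses until enough crystals have been washed out. Much of the control theory of crystallization is directed against these cycles. Robust controllers for linearized models were designed in~\cite{VR2001,AN2017}. Zuyev and Benner~\cite{ZB2020} obtained exponential stabilization of the linearized hyperbolic system by means of control Lyapunov functionals. They contrast stability in the norm of a function space with the weaker stability with respect to an integral measure, which Palis and Kienle~\cite{PK2014} studied for nonlinear population balances. This distinction leads to the following question. If the amount of solid, that is, the third moment of the size distribution, is kept at a set point, does the distribution itself converge?

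The dynamics that remain when the third moment is fixed form a basic model of crystallization theory: the high-yield (Class~II) mixed suspension, mixed product removal crystallizer. Its linear analysis goes back to Randolph and Larson~\cite{RL1962,RL1988} and to Sherwin, Shinnar, and Katz~\cite{SSK1967}. It gives the well-known condition
\begin{equation}\label{RL}
\frac{d\ln B}{d\ln G}<21
\end{equation}
on the nucleation and growth rates at the steady state. Approximations of the cycles and conditions for their onset were developed in~\cite{YD1975,JVD1983}, and a convergence condition based on contraction theory was announced in~\cite{DY2012}. Condition~\eqref{RL} concerns small disturbances only. It does not exclude that start-up or a large upset sends a linearly stable crystallizer into permanent oscillation. We are not aware of an earlier proof that excludes this up to the bound 21, even for power-law kinetics.

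Several general methods deduce global stability from the contraction of areas. They include the theorem of Hartman and Olech~\cite{HO1962}, the Lyapunov functions for volume estimates of Leonov and Boichenko~\cite{LB1992}, and the compound matrix method of Li and Muldowney~\cite{LM1996}. Smith~\cite{S2012} combined the last method with the theory of competitive systems~\cite{HS2005} to analyze a three-species reaction with a Hopf bifurcation. We follow this general strategy. The difficulty is that the area estimate must be exact at the steady state and yet hold at every amplitude. We overcome it by embedding the equation for area elements into a positive four-dimensional system, for which we construct an explicit logarithmic Lyapunov function that does not involve the kinetics.

The purpose of this paper is to prove that the bound 21 is global. Throughout, growth is independent of size and withdrawal is unclassified. Theorem~\ref{thm1} establishes global asymptotic stability of the high-yield model whenever $0\le d\ln B/d\ln G\le21$ for all $G$. Theorem~\ref{thm2} proves convergence to periodic orbits, for initial moments off a curve, when this derivative is at least 1 everywhere and exceeds 21 at the steady state. Theorems~\ref{thm3} and~\ref{thm4} return to the nonlinear model with a solute balance. They treat, under the hypothesis of Theorem~\ref{thm1}, feeds that regulate the third moment and, if~\eqref{RL} also holds and growth is sufficiently fast, constant feeds.

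\section{Continuous Crystallization Model}

We use the model of~\cite{VR2001,ZB2020} without fines dissolution or product classification, and without truncating the size variable:
\begin{equation}\label{PB}
\frac{\partial n}{\partial t}+G\frac{\partial n}{\partial x}=-vn,\quad x>0,\qquad G\,n(0,t)=b(G),
\end{equation}
\begin{equation}\label{MB}
\frac{dc}{dt}=(\rho_0-c)\Bigl(v+\frac{d\ln\varepsilon}{dt}\Bigr)+\frac{v}{\varepsilon}(u_f-\rho_0),\qquad G=k_g(c-c_s).
\end{equation}
The unknowns are the size distribution $n(x,t)\ge0$ and the solute concentration $c(t)$. The input $u_f$ is the feed concentration, and $\varepsilon=1-k_v\int_0^\infty x^3n\,dx$ is the void fraction. The positive constants $v$, $k_g$, $k_v$, and $c_s<\rho_0$ are the flow rate, growth constant, shape factor, solubility, and crystal density. The nucleation rate is written as $B=b(G)$. We always assume that $b:(0,\infty)\to(0,\infty)$ is nondecreasing and of class $C^2$, and we call
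$$
i(G)=\frac{d\ln b(G)}{d\ln G}\ge0
$$
the relative kinetic order. Distributions are measured in the norm
$$
\|n\|=\int_0^\infty(1+x^3)|n(x)|\,dx,
$$
and all initial distributions are assumed to have finite norm.

The moments $m_k=\frac1{k!}\int_0^\infty x^kn\,dx$ satisfy
\begin{equation}\label{mom}
\dot m_0=b(G)-vm_0,\qquad \dot m_k=Gm_{k-1}-vm_k,\quad k=1,2,3.
\end{equation}
In the \emph{high-yield model}, equation~\eqref{MB} is replaced by the constraint $m_3\equiv\bar m_3>0$, which means that $G=v\bar m_3/m_2$. This model describes both the limit of fast growth and the zero dynamics of~\eqref{PB},~\eqref{MB} for the output $m_3$. Its only steady state is
\begin{equation}\label{SS}
\bar n(x)=\frac{b(\bar G)}{\bar G}\,e^{-vx/\bar G},\qquad b(\bar G)\bar G^3=v^4\bar m_3 .
\end{equation}
We choose the units of time, size, and number so that $v=\bar G=b(\bar G)=\bar m_3=1$. This does not change the values taken by $i$. The high-yield model becomes
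\begin{equation}\label{HY}
\frac{\partial n}{\partial t}+G\frac{\partial n}{\partial x}=-n,\qquad G\,n(0,t)=b(G),\qquad G=\frac1{m_2},
\end{equation}
on the set $\mathcal N=\{n\ge0:\|n\|<\infty,\ m_3=1\}$, with $\bar n(x)=e^{-x}$. The vector $m=(m_0,m_1,m_2)$ belongs to the open orthant $\mathbb R^3_+$ and solves
\begin{equation}\label{ODE}
\dot m_0=b(1/m_2)-m_0,\qquad \dot m_1=\frac{m_0}{m_2}-m_1,\qquad \dot m_2=\frac{m_1}{m_2}-m_2 .
\end{equation}
The only equilibrium of~\eqref{ODE} is $\bar m=(1,1,1)$.

Solutions of the population balance are understood along characteristics. With $s(t)=\int_0^tG(\tau)\,d\tau$ and $n_0=n(\cdot,0)$,
\begin{equation}\label{char}
n(x,t)=\begin{cases}
e^{-t}n_0(x-s(t)),& x>s(t),\\[1mm]
e^{\tau-t}\,b(G(\tau))/G(\tau),& x=s(t)-s(\tau),\ \ 0\le\tau\le t.
\end{cases}
\end{equation}
For a given function $G(t)$, system~\eqref{mom} is linear. Hence, inserting the solution of~\eqref{ODE} into~\eqref{char} gives the unique solution of~\eqref{HY}.

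We will use the following consequence of~\eqref{char}.
\begin{itemize}
\item[(C)] Let $G$ be bounded, $t_j\to\infty$, and $G(t_j+\cdot)\to G^*$ locally uniformly on $\mathbb R$, where $\inf G^*>0$. Define $n^*(x,t)=e^{\tau-t}b(G^*(\tau))/G^*(\tau)$ for $x=\int_\tau^tG^*$. Then $\|n(\cdot,t_j)-n^*(\cdot,0)\|\to0$.
\end{itemize}
Indeed,~\eqref{char} gives pointwise convergence. The norms converge by dominated convergence, once they are written as integrals over $\tau$. So Scheff\'e's lemma applies.

Finally, put
$$
a=\frac{m_1}{m_2^2},\qquad \Delta=2m_0m_2-m_1^2,\qquad
\Omega=\Bigl\{m\in\mathbb R^3_+:\ \Delta>0,\ a>\frac23\Bigr\}.
$$
The inequalities defining $\Omega$ are the Cauchy--Schwarz inequalities for the moments of a density in $\mathcal N$.

\begin{lemma}\label{lem1}
Every solution of~\eqref{ODE} in $\mathbb R^3_+$ exists for all $t\ge0$ and eventually remains in a compact subset of $\Omega$. The set $\Omega$ is forward invariant.
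\end{lemma}

\begin{proof}
Since $\dot m_k\ge-m_k$, the components stay positive and $G=1/m_2$ is bounded on bounded time intervals. Global existence then follows from~\eqref{mom}.

Let $t\ge1$. If $m_2>1$ somewhere on $[t-1,t]$, then $m_2(t)\ge e^{-1}$. Otherwise $G\ge1$ and $b(G)\ge1$ on this interval, and~\eqref{mom} gives
\begin{equation}\label{low}
m_2(t)\ge\frac12\int_0^1\tau^2e^{-\tau}d\tau .
\end{equation}
Thus $G$ is bounded, and so are $m_0,m_1,m_2$. It follows that $G$ and $b(G)$, and then $m_0$ and $m_1$, are bounded away from zero. The remaining assertions follow from
$$
\dot\Delta=2m_2b(G)-2\Delta,\qquad \dot a=\frac{\Delta}{2m_2^4}-\frac{3a}{2}\Bigl(a-\frac23\Bigr).\qedhere
$$
\end{proof}

\section{Lyapunov Function Design}\label{design}

In this section we assume that
\begin{equation}\label{H}
0\le i(G)\le21\qquad\text{for all }G>0.
\end{equation}
We use $s$ as a second time variable. A prime denotes $d/ds$ and a dot denotes $d/dt$, so that $t'=m_2$. We abbreviate $b=b(1/m_2)$ and $i=i(1/m_2)$. System~\eqref{ODE} takes the form $m'=f(m)$, where
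$$
f=\begin{pmatrix}m_2b-m_2m_0\\ m_0-m_2m_1\\ m_1-m_2^2\end{pmatrix},\qquad
Df=\begin{pmatrix}-m_2&0&-(i-1)b-m_0\\ 1&-m_2&-m_1\\ 0&1&-2m_2\end{pmatrix}.
$$
Let $S_s$ be the flow of $f$, and fix a solution with $m(0)\in\Omega$.

The cross product $\chi$ of two solutions of the variational equation satisfies $\chi'=(\operatorname{tr}Df)\chi-(Df)^{\top}\chi$. Introduce
$$
p_k=(-1)^ke^{3t}\chi_k\quad(k=0,1,2),\qquad p_3=m_2p_2-m_1p_1+m_0p_0 .
$$
Differentiation gives
\begin{equation}\label{p}
p_0'=p_1,\qquad p_1'=p_2,\qquad p_2'=p_3+(i-1)b\,p_0,\qquad p_3'=i\,m_2b\,p_0 .
\end{equation}
The last equation follows from the first three and $m'=f(m)$, whatever function is put in place of $i$. We may therefore define $q$ by
\begin{equation}\label{q}
\begin{gathered}
q_0'=q_1,\qquad q_1'=q_2,\qquad q_2'=q_3+20b\,q_0,\qquad q_3'=21m_2b\,q_0,\\
q_3=m_2q_2-m_1q_1+m_0q_0,\qquad (q_0,q_1,q_2)|_{s=0}=(m_2,m_1,m_0)|_{s=0}.
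\end{gathered}
\end{equation}
Since $q_3(0)=\Delta(0)>0$, all $q_k$ remain positive. By~\eqref{H}, the coefficients of the four differential equations in~\eqref{q} dominate the absolute values of those in~\eqref{p}. Consequently,
\begin{equation}\label{comp}
|p_k(s)|\le q_k(s)\max_{0\le j\le3}\frac{|p_j(0)|}{q_j(0)},\qquad s\ge0 .
\end{equation}
Our task is thus to show that $q$ grows no faster than $e^{3t}$.

Consider the ratios
$$
X=\frac{m_0}{m_2^3},\qquad \mu=\frac{q_1}{m_2q_0},\qquad \nu=\frac{q_2}{m_2^2q_0}.
$$
We have $\dot m_2=(a-1)m_2$, $\dot q_0=\mu q_0$, and
$$
\begin{aligned}
\dot a&=X+a-2a^2,&\qquad \dot X&=b/m_2^3+(2-3a)X,\\
\dot\mu&=\nu+\mu-\mu^2-a\mu,& \dot\nu&=20b/m_2^3+X-a\mu+(3-\mu-2a)\nu .
\end{aligned}
$$
The nucleation rate cancels in the equation for $Y=20X-\nu$:
$$
\dot Y=a\mu+(3-\mu-2a)Y+(20\mu-20a-21)X .
$$
To eliminate $X$ as well, we set
\begin{equation}\label{ywL}
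\begin{gathered}
y=\frac{\mu-a}{2},\qquad w=\frac{20a-\mu-11}{6},\\
133L=38Y-21\mu^2+80a\mu-420a^2+42(\mu-a).
\end{gathered}
\end{equation}
The normalization makes $y=w=L=1$ at $(a,X,\mu,\nu)=(1,1,3,9)$, which corresponds to the steady state and $q_0=e^{3t}$. Differentiating~\eqref{ywL} and substituting $\nu=20X-Y$, we find
$$
\begin{aligned}
228\,\dot w&=133L+59\mu^2-42a\mu-1100a^2-80\mu+802a,\\
19\cdot133\,\dot L&=42(\mu-a)\bigl(20(\mu-a)^2+60a-22\mu-17\bigr)-133(78a-2\mu-36)L .
\end{aligned}
$$
Since $19a=6w+2y+11$ and $19\mu=6w+40y+11$, these equations read
\begin{equation}\label{wL}
\begin{aligned}
228\,\dot w&=133L+P(y)-12(9w+2y+14)w,\\
19\cdot133\,\dot L&=36\,(28yw+105yz^2)-133(24w+4y+8)L,
\end{aligned}
\end{equation}
where
$$
z=\frac{4y-1}{3},\qquad P(y)=240y^2-128y+55>0 .
$$

\begin{lemma}\label{lem2}
For all $t\ge0$ we have $y\ge0$, $w>0$, and $L>0$.
\end{lemma}

\begin{proof}
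At $t=0$ we have $\mu=a$ and $\nu=X$, so that
\begin{equation}\label{init}
y=0,\qquad 6w=19a-11>0,\qquad 133L=361\,\Delta/m_2^4>0 .
\end{equation}
The function $Z=e^tm_2$ satisfies $Z'=e^tm_1$, $Z''=e^tm_0$, and $Z'''=bZ$. The quantities
$$
R_0=q_1Z-q_0Z',\qquad R_1=q_2Z-q_0Z'',\qquad R_2=q_2Z'-q_1Z''
$$
vanish at $s=0$, and~\eqref{q} gives
$$
R_0'=R_1,\qquad R_1'=R_2+(q_3+19bq_0)Z,\qquad R_2'=q_3Z'+b\,m_2q_0Z\,(20a-\mu).
$$
As long as $w\ge0$, we have $20a>\mu$, so $R_2$, $R_1$, and $R_0=2m_2q_0Zy$ are nonnegative. Then $L$ stays positive by~\eqref{wL}. At a first zero of $w$ we would have $228\dot w=133L+P(y)>0$, which is impossible.
\end{proof}

Lemma~\ref{lem2} allows us to define the Lyapunov function
\begin{equation}\label{V}
V=\frac{7}{44}\ln L+\frac{108}{209}\ln w+\frac{48}{11}\ln m_2 .
\end{equation}
From~\eqref{wL} and $\dot m_2=(a-1)m_2$ we obtain the identity
\begin{equation}\label{Vdot}
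\frac{d}{dt}\bigl(\ln q_0-3t-V\bigr)=\mu-3-\dot V=-\frac{9}{3971}\,F,
\end{equation}
where $3971=11\cdot19^2$ and
$$
F=\frac{28yw+105yz^2}{L}+\frac{133L+P(y)}{w}+272w-765y+60 .
$$

\begin{lemma}\label{lem3}
For each $A>0$ there is $\gamma>0$ such that $F\ge\gamma\bigl((y-1)^2+(w-1)^2\bigr)$ whenever $0\le y\le A$, $0<w\le A$, and $L>0$.
\end{lemma}

\begin{proof}
We group the terms as
$$
F=28\Bigl(\frac{yw}{L}+\frac Lw\Bigr)+105\Bigl(\frac{yz^2}{L}+\frac Lw+w\Bigr)+\Bigl(\frac Pw+167w\Bigr)-765y+60 .
$$
The inequality of arithmetic and geometric means yields
\begin{equation}\label{Fg}
\begin{gathered}
F\ge g(y)+\frac{\bigl(\sqrt{P}-\sqrt{167}\,w\bigr)^2}{w},\\
g(y)=56\sqrt y+315(yz^2)^{1/3}+2\sqrt{167P}-765y+60 .
\end{gathered}
\end{equation}
Note that, for $y\ge0$,
\begin{equation}\label{Pid}
167P=(176y-9)^2+9104(y-1)^2\le(201y+96)^2 .
\end{equation}
If $y\le1/4$, then $2\sqrt{167P}\ge\frac32\sqrt{9104}>142$, and $g>142-192+60=10$.

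If $y>1/4$, then $z>0$ and
$$
g=2\bigl(\sqrt{167P}-(176y-9)\bigr)-105\bigl(y+2z-3(yz^2)^{1/3}\bigr)-28(\sqrt y-1)^2 .
$$
By~\eqref{Pid}, the first term is at least
$$
\frac{18208(y-1)^2}{377y+87}\ge\frac{192(y-1)^2}{4y+1}.
$$
The geometric mean is not less than the harmonic mean, so
$$
y+2z-3(yz^2)^{1/3}\le y+2z-\frac{9yz}{2y+z}=\frac{2(y-1)^2}{3(10y-1)} .
$$
Also $(\sqrt y-1)^2\le(y-1)^2/(y+1)$. Therefore
$$
g\ge(y-1)^2\Bigl(\frac{192}{4y+1}-\frac{70}{10y-1}-\frac{28}{y+1}\Bigr)
=\frac{(520y^2+1210y-234)(y-1)^2}{(4y+1)(10y-1)(y+1)},
$$
and $520y^2+1210y-234\ge101$ for $y\ge1/4$.

Thus $g$ is bounded below by a positive multiple of $(y-1)^2$ on $[0,A]$. Since $\sqrt P$ is Lipschitz and $P(1)=167$, the assertion follows from~\eqref{Fg}.
\end{proof}

\section{Stability Analysis}

We first turn~\eqref{Vdot} into an estimate for areas.

\begin{lemma}\label{lem4}
Assume~\eqref{H}, and let $\mathcal K\subset\Omega$ be compact. There are $C,\gamma>0$ such that, whenever the trajectory of $m$ stays in $\mathcal K$ for $0\le s\le T$,
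\begin{equation}\label{area}
|DS_T(m)\xi\times DS_T(m)\eta|\le C\exp\Bigl\{-\gamma\int_0^T(a-1)^2ds\Bigr\}\,|\xi\times\eta|,\qquad \xi,\eta\in\mathbb R^3 .
\end{equation}
\end{lemma}

\begin{proof}
All bounds in this proof depend only on $\mathcal K$. The ratios $a$ and $X$ are bounded, and $0<\mu<20a$ by Lemma~\ref{lem2}. Hence $y$ and $w$ are bounded. By~\eqref{ywL}, the sum $133L+38\nu$ is bounded. Both of its terms are positive, so $L$ and $\nu$ are bounded. Thus $V$ is bounded above, and $q_1,q_2\le Cq_0$. By~\eqref{init}, $V|_{t=0}$ is bounded below.

We now integrate~\eqref{Vdot}. Using Lemma~\ref{lem3}, the relation $19(a-1)=6(w-1)+2(y-1)$, and $dt=m_2\,ds$, we get at $s=T$
$$
e^{-3t}q_k\le C\exp\Bigl\{-\gamma\int_0^T(a-1)^2ds\Bigr\},\qquad k=0,1,2 .
$$
The numbers $q_j(0)$ are bounded away from zero, and $|p_j(0)|\le C|\xi\times\eta|$. Hence~\eqref{comp} implies~\eqref{area}.
\end{proof}

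The characteristic polynomial of $J=Df(\bar m)$ is
\begin{equation}\label{poly}
\lambda^3+4\lambda^2+6\lambda+3+i(1).
\end{equation}
It is Hurwitz exactly when $i(1)<21$, which is condition~\eqref{RL}. For $i(1)=21$ it equals $(\lambda+4)(\lambda^2+6)$. Our main result covers both cases.

\begin{theorem}\label{thm1}
Let $b$ be a positive $C^2$ function with $0\le i(G)\le21$ for all $G>0$. Then the steady state $\bar n$ of~\eqref{HY} is globally asymptotically stable in $\mathcal N$. That is, it is Lyapunov stable in the norm $\|\cdot\|$, and
$$
\|n(\cdot,t)-\bar n\|\to0\quad\text{as }t\to\infty\qquad\text{for every }n_0\in\mathcal N .
$$
If, in addition, $i(1)<21$, then $\|n(\cdot,t)-\bar n\|\le C(n_0)e^{-\omega t}$ with $\omega>0$ independent of $n_0$.
\end{theorem}

\begin{proof}
Steps 1 and 3 adapt the argument of Hartman and Olech~\cite{HO1962}.

\emph{Step 1. Every nonempty compact invariant set $\Sigma\subset\Omega\setminus\{\bar m\}$ is asymptotically stable.}
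If $a\equiv1$ on a time interval, then $m_2$ is constant there, hence so are $m_1$ and $m_0$, and $m=\bar m$. By compactness, $\int_0^1(a-1)^2ds$ therefore has a positive lower bound over all trajectories in $\Sigma$. By invariance, the exponential factor in~\eqref{area} tends to zero as $T\to\infty$, uniformly on $\Sigma$.

Take $\eta=f(m)$ in~\eqref{area}. We have $DS_T(m)f(m)=f(S_Tm)$, and $|f|$ lies between two positive constants on $\Sigma$. We can thus fix $T>0$ such that, for all $m\in\Sigma$ and $\xi\in\mathbb R^3$,
$$
DS_T(m)\xi=\tau f(S_Tm)+\xi^\perp,\qquad |\xi^\perp|\le|\xi|/4,\qquad \tau=O(|\xi|).
$$
Then $S_T(m+\xi)=S_{T+\tau}m+\xi^\perp+o(|\xi|)$ uniformly in $m\in\Sigma$, and $S_{T+\tau}m\in\Sigma$. Hence $\operatorname{dist}(S_T\zeta,\Sigma)\le\frac12\operatorname{dist}(\zeta,\Sigma)$ for all $\zeta$ close to $\Sigma$, which proves the claim.

\emph{Step 2. The point $\bar m$ is locally asymptotically stable.}
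Only the case $i(1)=21$ needs a proof. In this case there is a two-dimensional local center manifold, and it suffices to prove asymptotic stability on it~\cite{C1981}. The flow on this manifold rotates around $\bar m$. It defines a continuous increasing return map $\Pi$ on a short transversal arc $0<r<r_0$ issuing from $\bar m$.

A zero of $\Pi(r)-r$ corresponds to a periodic orbit. This orbit is asymptotically stable by Step~1, so $\Pi(r)-r$ changes sign from plus to minus at each of its zeros. There is therefore at most one zero. After decreasing $r_0$, we may assume that $\Pi(r)-r$ has a constant sign.

Suppose that $\Pi(r)>r$. Then $\bar m$ is asymptotically stable on the center manifold in reversed time. For a small disc $\mathcal D$ around $\bar m$ in this manifold, the discs $S_{-s}\mathcal D$ stay close to $\bar m$ and shrink to it, so their areas tend to zero. But Lemma~\ref{lem4} gives $\operatorname{area}(\mathcal D)\le C\operatorname{area}(S_{-s}\mathcal D)$ for all $s\ge0$, a contradiction. Hence $\Pi(r)<r$, as required.

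\emph{Step 3. The point $\bar m$ attracts all of $\mathbb R^3_+$.}
Its basin $\mathcal B$ is open. If $\mathcal B\ne\mathbb R^3_+$, choose a boundary point of $\mathcal B$ in $\mathbb R^3_+$. The forward orbit of this point stays on the boundary. By Lemma~\ref{lem1}, its $\omega$-limit set $\Sigma$ is a nonempty compact invariant subset of $\Omega\cap\partial\mathcal B$. In particular, $\bar m\notin\Sigma$. By Step~1, $\Sigma$ attracts the nearby points of $\mathcal B$, which is impossible.

Thus $\bar m$ is globally asymptotically stable for~\eqref{ODE}. When $J$ is Hurwitz, all solutions converge with a common exponential rate.

\emph{Step 4. Convergence of the distribution.}
The difference $\tilde n=n-\bar n$ satisfies
$$
\frac{\partial\tilde n}{\partial t}+G\frac{\partial\tilde n}{\partial x}=-\tilde n+(G-1)e^{-x},\qquad G\,\tilde n(0,t)=b(G)-G .
$$
Replacing the initial value, the source, and the boundary flux by their absolute values gives a majorant of $|\tilde n|$. The moments $E_k$ of this majorant solve
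$$
\dot E_0=-E_0+|b(G)-G|+|G-1|,\qquad \dot E_k=-E_k+GE_{k-1}+|G-1|,\quad k=1,2,3 .
$$
Moreover, $\|\tilde n\|\le E_0+6E_3$ and $|m_k(0)-1|\le E_k(0)\le\|n_0-\bar n\|$. This triangular system transfers the stability, convergence, and exponential convergence of $G=1/m_2$ to $\tilde n$.
\end{proof}

\section{Sustained Oscillations}

We next describe the dynamics beyond the bound. Let $K\subset\mathbb R^3$ be a closed convex pointed cone with nonempty interior. A $C^1$ vector field on $\mathbb R^3$ is called $K$-competitive if its backward flow preserves the order defined by $K$. This holds if its variational equation preserves $K$ in backward time. We use the following known facts.
\begin{itemize}
\item[(a)] A compact $\omega$-limit set of a $K$-competitive field in $\mathbb R^3$ contains no two points whose difference is interior to $K$. If it contains no equilibrium, it is a periodic orbit (Hirsch; see~\cite[Section~3]{HS2005} for general cones).
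\item[(b)] If a compact $\omega$-limit set contains a hyperbolic equilibrium and is not reduced to it, then it contains another point of the stable manifold of this equilibrium (the Butler--McGehee lemma, see~\cite{FW1984}).
\end{itemize}

\begin{theorem}\label{thm2}
Let $i(G)\ge1$ for all $G>0$, and let $i(1)>21$. Then $\bar m$ is a hyperbolic equilibrium of~\eqref{ODE} whose stable manifold is a curve $\Gamma$. For every $n_0\in\mathcal N$ with $m(0)\notin\Gamma$, there is a nonconstant periodic solution $n^*$ of~\eqref{HY} such that
$$
\inf_{\tau\in\mathbb R}\|n(\cdot,t)-n^*(\cdot,\tau)\|\to0\qquad\text{as }t\to\infty .
$$
\end{theorem}

\begin{proof}
In the coordinates $\ln m_k$, the variational equation of $m'=f(m)$ is
$$
\begin{aligned}
l_0'&=-\frac{m_2b}{m_0}\bigl(l_0+(i-1)l_2\bigr)-m_2l_2,\\
l_1'&=\frac{m_0}{m_1}(l_0-l_1)-m_2l_2,\qquad
l_2'=\frac{m_1}{m_2}(l_1-l_2)-m_2l_2 .
\end{aligned}
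$$
Let $K$ be the cone on which the four forms $l_0$, $l_2$, $l_0-l_1$, and $l_2-l_1$ are nonnegative. Since $i\ge1$, each form has a nonpositive derivative at the points of $K$ where it vanishes. Hence the system is $K$-competitive in these coordinates.

The polynomial~\eqref{poly} is strictly increasing on $\mathbb R$ and positive at $-4$. It therefore has one real root $\lambda<-4$. As the roots sum to $-4$, the other two have positive real part. The stable eigenvector $(\lambda^2+3\lambda+3,\ \lambda+2,\ 1)$ is interior to $K$.

Let $\Sigma$ be the $\omega$-limit set of $m(0)\notin\Gamma$. It is compact by Lemma~\ref{lem1}. If $\bar m\in\Sigma$, then (b) shows that $\Sigma$ contains an orbit in $\Gamma\setminus\{\bar m\}$. This orbit approaches $\bar m$ along the stable eigenvector, which contradicts the first part of (a). Hence $\Sigma$ is the orbit of a nonconstant periodic solution $m^*$ of~\eqref{ODE}.

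Put $G^*=1/m_2^*$ and define $n^*$ as in (C). For $G=G^*$, system~\eqref{mom} has only one solution bounded on $\mathbb R$. Thus the moments of $n^*$ are $(m^*,1)$, and $n^*$ solves~\eqref{HY}. Every sequence $t_j\to\infty$ has a subsequence along which $G(t_j+\cdot)$ converges locally uniformly to a translate of $G^*$. Now (C) gives the assertion.
\end{proof}

For power laws $b(G)=G^i$ with $i\ge0$, Theorems~\ref{thm1} and~\ref{thm2} cover every exponent. In particular, \emph{the steady state is globally asymptotically stable if and only if $i\le21$.}

\section{Stabilization with Scalar Output}

We return to the finite-yield model~\eqref{PB},~\eqref{MB}. A solution on $[0,\infty)$ is called \emph{admissible} if $\varepsilon>0$ and $c_s<c<\rho_0$ for all $t$. The next theorem answers the question posed in the introduction. It does not depend on how the input is generated.

\begin{theorem}\label{thm3}
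Assume~\eqref{H}. Let $(n,c)$ be an admissible solution of~\eqref{PB},~\eqref{MB} with a bounded measurable input $u_f$. Suppose that $m_3(t)\to\bar m_3$, where $0<6k_v\bar m_3<1$. Then
$$
\|n(\cdot,t)-\bar n\|\to0,\qquad c(t)\to c_s+\bar G/k_g,
$$
where $\bar n$ and $\bar G$ are given by~\eqref{SS}.
\end{theorem}

\begin{proof}
We use the normalized units. Since $G<k_g(\rho_0-c_s)$, the moments and their derivatives are bounded by~\eqref{mom}. The void fraction is bounded away from zero, so $\dot c$ is bounded by~\eqref{MB}. Hence $\dot m_3=Gm_2-m_3$ is Lipschitz, and Barbalat's lemma gives $Gm_2\to1$. In particular, $G$ and $m_2$, and then $m_0$ and $m_1$, are eventually bounded away from zero.

By the Arzel\`a--Ascoli theorem, every sequence $m(t_j+\cdot)$ with $t_j\to\infty$ has a locally uniformly convergent subsequence. Its limit solves~\eqref{ODE} on $\mathbb R$ and stays in a compact subset of $\mathbb R^3_+$. A globally asymptotically stable equilibrium attracts compact sets uniformly, so this limit is identically $\bar m$. Therefore $G\to1$, and (C) completes the proof.
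\end{proof}

The number 21 cannot be increased here. For a power law with $i>21$, take a periodic solution $n^*$ from Theorem~\ref{thm2}, set $c=c_s+G^*/k_g$, and define $u_f$ by~\eqref{MB}. For large $k_g$ this solution is admissible, and $u_f$ is close to $\varepsilon c_s+(1-\varepsilon)\rho_0>0$. Its third moment is constant, but the distribution oscillates.

\section{Convergence with Constant Feed}

Let $u_f\in(c_s,\rho_0)$ be constant. By~\eqref{MB}, the total mass $Q=\varepsilon c+(1-\varepsilon)\rho_0$ satisfies
\begin{equation}\label{Q}
\dot Q=v(u_f-Q),\qquad \varepsilon\,(c-c_s)=Q-c_s-6k_v(\rho_0-c_s)m_3 .
\end{equation}
A solution is admissible as soon as its initial data satisfy the required inequalities. Indeed, $\varepsilon(\rho_0-c)=\rho_0-Q$ stays bounded away from zero, and $\varepsilon(c-c_s)$ would have the derivative $v(u_f-c_s)>0$ at a first zero. We put
$$
\theta=\frac{u_f-c_s}{\rho_0-c_s}\in(0,1),\qquad \bar m_3=\frac{\theta}{6k_v},
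$$
and define $\bar G$ by~\eqref{SS}. These quantities do not depend on $k_g$.

\begin{theorem}\label{thm4}
Assume~\eqref{H} and $i(\bar G)<21$. Fix the function $b$ and all parameters except $k_g$. For all sufficiently large $k_g$, system~\eqref{PB},~\eqref{MB} has a unique admissible steady state $(n_\infty,c_\infty)$, and every admissible solution satisfies
$$
\|n(\cdot,t)-n_\infty\|+|c(t)-c_\infty|\to0\qquad\text{as }t\to\infty .
$$
\end{theorem}

\begin{proof}
In the normalized units, set $\delta=1/(k_g(u_f-c_s))$ and $\sigma=(1-m_3)/\delta$. Extend $b$ continuously to $G=0$. Along an admissible solution, the moments are bounded and Lipschitz, and $Q\to u_f$. By~\eqref{Q}, every limit of its translates by $t_j\to\infty$ solves~\eqref{mom} on $\mathbb R$, with
\begin{equation}\label{sigma}
\delta\dot\sigma=1-\delta\sigma-Gm_2,\qquad G=\frac{\sigma}{1-\theta+\theta\delta\sigma},\qquad 0\le\delta\sigma\le1 .
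\end{equation}
Call a bounded nonnegative solution of~\eqref{mom},~\eqref{sigma} on $\mathbb R$ \emph{complete}. Admissible steady states correspond to the roots $G\in(0,1/\delta)$ of
$$
b(G)G^3=\frac{1-\delta G}{1-\theta\delta G}.
$$
By monotonicity there is exactly one root. In view of (C), it remains to prove that there is only one complete solution when $\delta$ is small.

\emph{Uniform bounds.} Let $\delta\le1/4$, and note that $\sigma\le G\le\sigma/(1-\theta)$. Fix $t$. If $\sigma\ge1$ on $[t-1,t]$, then~\eqref{low} holds. Otherwise $\sigma(t_0)<1$ for some $t_0\in[t-1,t]$. If $m_2\le(1-\theta)/4$ held throughout $[t_0-1,t_0]$, then~\eqref{sigma} would give $\dot\sigma\ge2$ wherever $\sigma\le1$ on this interval, forcing $\sigma(t_0)\ge1$. Hence $m_2(t)\ge e^{-2}(1-\theta)/4$.

In both cases $m_2\ge m_*>0$, with $m_*$ independent of $\delta$ and of the solution. Now $\delta\dot\sigma\le1-m_*\sigma$ gives $\sigma\le1/m_*$. Thus $G$, $m$, and $\dot m$ are uniformly bounded.

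\emph{The limit $\delta\to0$.} The function $h=\sigma-(1-\theta)/m_2$ is bounded on $\mathbb R$ and satisfies $\delta\dot h=-m_2h/(1-\theta)+O(\delta)$. Hence $h=O(\delta)$ and $G=1/m_2+O(\delta)$. For small $\delta$, the vectors $m$ of all complete solutions therefore lie in a fixed compact subset of $\mathbb R^3_+$. As in the proof of Theorem~\ref{thm3}, every limit of their translates as $\delta\to0$ equals $\bar m$. So $(m,G)\to(\bar m,1)$ uniformly on $\mathbb R$ and over all complete solutions.

\emph{Uniqueness.} Suppose that there are two distinct complete solutions along a sequence $\delta\to0$. Let $\xi$ and $\eta$ be the differences of their components $m$ and $\sigma$. The difference of their growth rates is $\bigl((1-\theta)^{-1}+o(1)\bigr)\eta$, and
$$
\delta\dot\eta=-\bigl((1-\theta)^{-1}+o(1)\bigr)\eta-(1+o(1))\,\xi_2,
$$
where all terms $o(1)$ are uniform in $t$. It follows that $\sup|\eta|\le C\sup|\xi|$. We may thus divide $\xi$ and $\eta$ by a constant so that $\sup|\xi|=1$. Then $\eta$ and $\dot\xi$ are uniformly bounded.

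The function $\tilde h=\eta+(1-\theta)\xi_2$ satisfies $\delta\,d\tilde h/dt=-\tilde h/(1-\theta)+o(1)$, so $\tilde h=o(1)$. The rescaled difference of the growth rates is therefore $-\xi_2+o(1)$, and~\eqref{mom} gives $\dot\xi=J\xi+o(1)$. Since $J$ is Hurwitz and $\xi$ is bounded on $\mathbb R$, we obtain $\sup|\xi|=o(1)$, a contradiction.
\end{proof}

\section{Conclusions}

For the high-yield crystallizer with size-independent growth and unclassified withdrawal, the constant 21 of the linear theory also governs disturbances of arbitrary size. A relative kinetic order between 0 and 21 at all growth rates implies global asymptotic stability (Theorem~\ref{thm1}). For power laws, any larger order leads to periodic cycling for all initial moments off a curve (Theorem~\ref{thm2}). Within the bound, regulating the third moment of the finite-yield model by a bounded feed gives convergence in norm of admissible solutions (Theorem~\ref{thm3}). If the bound is strict at the steady state and growth is sufficiently fast, a constant feed is enough (Theorem~\ref{thm4}).

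We have not proved uniqueness of the periodic orbit, and the threshold for $k_g$ in Theorem~\ref{thm4} is not explicit. Fines dissolution and product classification, for which the moment equations do not close, require further work.

\end{document}
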